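# Paying for Precision Once: Shared Weight Gadgets for Discrete Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete integration asks for the total weight of the solutions of a Boolean formula. Dudek, Fried and Meel reduce it to model counting by attaching a private gadget to each of the $n$ variables, and they round the weights to Farey fractions when fresh variables are scarce. For relative error $\varepsilon$, private gadgets need $\Omega(n\log(n/\varepsilon))$ fresh variables in the worst case. We show that precision can instead be paid for once. For literal weights of tilt $2^b$, we construct in deterministic polynomial time a single 3-CNF gadget with
$$b+\log(1/\varepsilon)+O\big(n+\sqrt{n\log(1/\varepsilon)}\big)$$
fresh variables, all helper variables included. For weights bounded away from 0 and 1, error $2^{-n}$ therefore costs $O(n)$ variables instead of $\Omega(n^2)$. The two leading terms are optimal in the worst case among gadgets that do not depend on the input formula. We also show that two natural approaches fail at error $2^{-n}$. Gadgets made of implications can need $\Omega(n^2)$ variables. Bounded-width formulas that compute the weight on fixed outputs need $n^{1+\Omega(1)}$ variables for most weights.

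## 1 Introduction

Given a Boolean formula $F$ and weights on its literals, *discrete integration* is the task of computing the total weight $W(F)$ of the solutions of $F$. Its unweighted case is *model counting*. Chakraborty et al. [4] reduced the former to the latter for dyadic weights. Dudek, Fried and Meel [8] extended the reduction to all rational weights. Their tool DeWeight conjoins $F$ with a gadget that simulates a weight $p/q$ with $\lceil\log\max(p,q-p)\rceil$ fresh variables.

This overhead is paid for every weight, and its growth with the precision is one of the limitations noted in [8]. Their remedy is to allow $m$ fresh variables per weight and to move each weight to the nearest fraction that fits, found through Farey sequences. The rounding errors then accumulate. For some weights, every such scheme is off by a factor of $\exp(\Omega(n4^{-m}))$, which is exponentially large for fixed $m$.

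In this paper, we determine how much accuracy the same $mn$ variables can buy when they are shared. For weights in $[0.1,0.9]$ and $m$ above an absolute constant, the best worst-case relative error of a gadget is
$$2^{-mn\,(1\pm O(1/\sqrt m))},$$
and a polynomial-size 3-CNF attains it.

Our main technical contribution is the construction behind this statement (Theorem 1). Let $2^b$ be the *tilt*, the ratio of the largest to the smallest weight of an assignment, and let $L=\log(1/\varepsilon)$. We obtain error $\varepsilon$ with $b+L+O(n+\sqrt{nL})$ fresh variables. With clauses of width $\log n$, the count is $(1+o(1))(b+L)$ whenever $b+L=\Omega(n)$. Some weights need $b+L-7$ variables in every gadget (Theorem 2).

The weights contain about $nL$ relevant bits, but our gadget never computes their product. Each of its solutions inspects one binary digit of each weight, and few of these digits lie deep in the expansion. The deep digits are routed to a small number of shared lookup units. The routing must be unique, since otherwise it would change the count.

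Section 5 shows that simpler designs cannot match this. The table gives the worst-case number of fresh variables for $\varepsilon=2^{-n}$ and weights in $[1/4,3/4]$.

| Construction | Fresh variables | |
|---|---|---|
| One private gadget per weight, as in [4, 8] | $\Omega(n^2)$ | Theorem 3 |
| Shared gadget of implications and unit clauses | $\Omega(n^2)$ | Theorem 4 |
| Bounded-width CNF computing the weight on fixed outputs | $n^{1+\Omega(1)}$ | Theorem 5 |
| Shared 3-CNF gadget | $\Theta(n)$ | Theorems 1, 2 |

**Related work.** A lower bound on the number of variables is known for exact dyadic reductions with a prescribed normalization [16, §5.2.5]. Chandran, Gajjala and Meel [5] reduce the number of clauses needed to realize a single count. Neither work addresses sharing between approximate weights.

Chen, Jiang and Zhu [7, Lemma A.1] encode weighted sums with polynomially bounded coefficients using $O(n)$ variables. Applied to logarithms of weights, such circuits already put linear overhead within reach for bounded odds and inverse-polynomial $\varepsilon$. Theorem 5 shows that no approach of this kind extends to $\varepsilon=2^{-n}$.

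Our construction combines several known ideas. That sampling a biased bit rarely needs its deep digits goes back to Knuth and Yao [14]. Our tables use product encodings [6], and our routing resembles multilevel hashing [2] and batch codes [13]. The closest technique is that of Krapivin, Przybocki and Subercaseaux [15, Lemma 11], who share table lookups in a CNF by hashing them into slots with an expander. They minimize clauses of unbounded width, up to polylogarithmic factors, and preserve satisfiability. We have to preserve the number of solutions, at width three and with no logarithmic loss.

**Organization.** Section 2 fixes notation. Section 3 expresses the weights through a shared pool of variables, and Section 4 completes the gadget. Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Notations and Preliminaries

Logarithms are to base 2. Let $X=\{x_1,\dots,x_n\}$, with $W(x_i)+W(\neg x_i)=1$. After renaming literals we assume $1/2\le W(x_i)<1$. The weight $W(\sigma)$ of an assignment $\sigma$ is the product of the weights of its true literals. Weights may be real, except in claims about running time, where they are rational.

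The *odds* of $x_i$ are $r_i=W(x_i)/W(\neg x_i)\ge1$. We write
$$r(\sigma)=\prod_{i:\,\sigma(x_i)=1}r_i=\frac{W(\sigma)}{W(\mathbf 0)},\qquad b=\sum_i\log r_i .$$
Throughout, $0<\varepsilon\le1$ and $L=\log(1/\varepsilon)$.

A *gadget* is a formula $\Omega(X,Y)$, where $Y$ is a set of fresh variables. Its *dimension* is $M=|Y|$. Let $N(\sigma)$ be the number of assignments to $Y$ that satisfy $\Omega$ together with $\sigma$. The gadget has *error* $\varepsilon$ if, for some $C>0$,
$$\frac{C\,W(\sigma)}{1+\varepsilon}\le N(\sigma)\le(1+\varepsilon)\,C\,W(\sigma)\qquad\text{for all }\sigma .$$
Equivalently, for every formula $F$ over $X$, the model count of $F\wedge\Omega$ is within a factor $1+\varepsilon$ of $C\cdot W(F)$.

A gadget is *separable* if it has the form $\bigwedge_i\Omega_i(x_i,Y_i)$ with pairwise disjoint sets $Y_i$. The gadgets of [4, 8] are separable. The *width* of a CNF is the largest number of literals in a clause. Note that a circuit with gates of fan-in two can be written as a 3-CNF with one variable per gate, without changing the number of solutions.

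## 3 From Private Chains to a Shared Pool

Fix a width $w\ge3$. Partition $X$ into
$$k=\big\lceil n/\max(1,w-3)\big\rceil$$
*blocks* $X_1,\dots,X_k$, each of size at most $\max(1,w-3)$. The reader may keep in mind the case $w=3$, where blocks are single variables.

For an assignment $\tau$ to $X_i$, write the product of the odds of its true variables in binary as
$$2^{e_i(\tau)}\sum_{l\ge0}a_{i,l}(\tau)\,2^{-l},\qquad e_i(\tau)\in\mathbb N,\quad a_{i,l}(\tau)\in\{0,1\},\quad a_{i,0}(\tau)=1 .$$
We use the terminating expansion when there is one. Let $\sigma_i$ be the restriction of $\sigma$ to $X_i$, and let $e(\sigma)=\sum_ie_i(\sigma_i)$.

A *depth vector* is a vector $\ell\in\mathbb N^k$, and we write $|\ell|=\sum_i\ell_i$. It is *legal* for $\sigma$ if $a_{i,\ell_i}(\sigma_i)=1$ for all $i$. Multiplying out the expansions gives
$$r(\sigma)=2^{e(\sigma)}\sum_{\ell\text{ legal for }\sigma}2^{-|\ell|}.\tag{1}$$

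The factor $2^{-|\ell|}$ depends only on the total depth. A single pool of $D$ variables can therefore simulate it for all $|\ell|\le D$: we force $|\ell|$ of them to be false and leave the others free.

For example, take two true variables with odds $5/4=1.01_2$ and $7/4=1.11_2$. The legal vectors are $\{0,2\}\times\{0,1,2\}$. With $D=3$ we lose only $(2,2)$, and we count $8+4+2+2+1=17$ in place of $8\cdot\frac{35}{16}=17.5$. In general, the pool need not be much larger than $L$.

**Lemma 1.** *Let $D=\lceil L+8k\log(2+L/k)\rceil$, and let*
$$N^*(\sigma)=\sum_{\ell\text{ legal for }\sigma,\ |\ell|\le D}2^{\,e(\sigma)+D-|\ell|}.$$
*Then $2^Dr(\sigma)/(1+\varepsilon)\le N^*(\sigma)\le2^Dr(\sigma)$ for every $\sigma$.*

We fix this $D$ and put $\mu=D/k\ge 8$. It remains to represent each legal vector with $|\ell|\le D$ exactly once, using few variables.

## 4 Placement of Digits via Concentrators

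Giving every block a register that can hold any depth is too costly, because the register must be checked against a table of $D$ digits. However, fewer than $h$ blocks can have depth above $D/h$. We therefore provide many shallow registers and few deep ones.

To connect blocks to registers we use the following concentrators. Stronger expanders are known [3]; we give a short proof in the style of [1, 10]. Set $t=2^7$, $R=2^{36}$ and $\alpha=R^{-100}$.

**Lemma 2.** *For every power $P\ge1/\alpha$ of $R$, one can construct in time polynomial in $P$ a bipartite graph with $P$ inputs and $P/R$ outputs such that:*

- *inputs have degree at most $t$, and outputs have degree at most $tR$;*
- *every set $S$ of at most $\alpha P$ inputs has at least $|S|$ neighbors.*

**Slots.** Let $k'=O(k)$ be the least power of $R$ with $k'\ge\max(k,1/\alpha)$. Create levels $j=0,\dots,J$, where level $j$ has $k'/R^j$ nodes and level $J$ has $1/\alpha$ nodes. Join consecutive levels by Lemma 2, and identify block $i$ with node $i$ of level 0.

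Each node carries $2R$ *slots*. A block *reaches* the slots of its own node and of all nodes on upward paths from it. Put $h_j=\alpha k'/R^j$, so that $h_J=1$. A slot $s$ of level $j$ has *capacity*
$$c(s)=c_j=\lceil D/h_j\rceil=O(\mu R^j).$$
Order all slots so that lower levels come first.

A *placement* leaves each slot $s$ empty or stores in it a pair $(i,l)$, where block $i$ reaches $s$ and $1\le l\le c(s)$. The placement is *stable* if, whenever $s$ stores $(i,l)$, every earlier slot $s'$ reached by $i$ satisfies two conditions:

1. $s'$ does not store block $i$;
2. if $l\le c(s')$, then $s'$ stores a block with index smaller than $i$.

By the first condition, a stable placement stores each block at most once. It thus defines a depth vector, in which the blocks that are not stored have depth 0.

**Lemma 3.** *Every depth vector with $|\ell|\le D$ is defined by exactly one stable placement.*

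**The gadget.** Each slot $s$ has two binary registers. The *name* $\nu_s$ is 0 if the slot is empty. Otherwise it is the rank of the stored block among the blocks that reach $s$, listed in increasing order. The *depth* $l_s$ is 0 if the slot is empty, and otherwise it is the stored depth. The gadget imposes five constraints.

- **(C1)** The registers describe a placement, and every stored pair $(i,l)$ has $a_{i,l}(\sigma_i)=1$.
- **(C2)** The placement is stable.
- **(C3)** The sum $T=\sum_sl_s$ is at most $D$.
- **(C4)** The first $T$ variables of a pool of $D$ variables are false.
- **(C5)** Block $i$ has $\max_\tau e_i(\tau)$ private variables, and all but the first $e_i(\sigma_i)$ of them are false.

Level $j$ has $O(k/R^j)$ slots, and each of them chooses among at most $(tR)^j$ blocks. A product encoding checks such a choice with a number of variables that is only a root of the number of possibilities. The cost therefore decreases geometrically from level to level, which gives our main theorem.

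**Theorem 1.** *For every $W$, every $\varepsilon\in(0,1]$ and every $w\ge3$, there is a CNF gadget of width at most $w$ and error $\varepsilon$ with dimension*
$$M\le b+L+O\big(k+\sqrt{kL}\big),\qquad k=O(\lceil n/w\rceil).$$
*The implied constants are absolute. For rational weights, the gadget and its constant $C$ can be computed deterministically in time polynomial in $n$, $L$, $2^w$ and the bit length of the weights.*

The claims of the introduction follow. If the original weights lie in $[0.1,0.9]$, then $b\le n\log9$, and with $w=3$ a budget of $mn$ variables allows $L=mn-O(n\sqrt m)$. If $b+L=\Omega(n)$, then $w=\max(3,\lceil\log n\rceil)$ gives a polynomial-size gadget of dimension $(1+o(1))(b+L)$.

## 5 Optimality and Lower Bounds

We first show that the terms $b$ and $L$ are needed, whatever the size or form of the gadget.

**Theorem 2.** *Let $M$ denote the dimension of a gadget of error $\varepsilon$.*

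1. *For every $W$, we have $M\ge b-2$.*
2. *If some $r_i$ equals $1+4\varepsilon$, then $M\ge b+L-7$.*
3. *If $r_1,\dots,r_n$ are independent and uniform in $[1,2]$, then with probability at least $1-2^{-n}$ every such gadget has $M\ge b+\frac n{n+1}L-7$.*

**Private gadgets.** Let $W^*$ be the weight function with all odds equal to $\sqrt2$. Theorem 1 simulates $W^*$ with $O(n+L)$ variables. No per-variable rounding comes close to this.

**Theorem 3.** *A separable gadget for $W^*$ of dimension $M$ and error $\varepsilon$ satisfies $\ln(1+\varepsilon)\ge\frac n8\,4^{-M/n}$. In particular, $M\ge\frac n2\log\frac n{8\varepsilon}$.*

**Implications.** Sharing alone is not enough. Suppose that every clause is a unit clause or an implication $u\to v$ between variables. All correlations are then nonnegative, so a fresh variable that strongly influences two weights would make them dependent. We show that such a gadget yields fractions of exactly the kind used in the Farey rounding of [8].

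**Theorem 4.** *Let a gadget for $W$ consist of unit clauses and implications, and let it have dimension $M$ and error $\varepsilon$. Then there are integers $m_i\ge0$ with $\sum_im_i\le M$, and integers $0\le u_i,v_i\le2^{m_i}$ with $u_i+v_i>0$, such that*
$$\Big|W(x_i)-\frac{u_i}{u_i+v_i}\Big|\le18(M+n)\sqrt\varepsilon\qquad\text{for all }i .$$
*For $W=W^*$, it follows that $M\ge\frac14nL-\frac n2\log\big(288\,n(L+1)\big)$.*

**Computing the weight.** The obvious shared gadget computes an integer approximately proportional to $W(\sigma)$ and compares it with a block of fresh variables. To capture this approach, call any function $d:\{0,1\}^{n+M}\to\mathbb R$ a *read-out*. An example is the number spelled by designated output variables.

A formula $\Psi(X,Y)$ with $|Y|=M$ *evaluates* $W$ under $d$ with error $\varepsilon$ if two conditions hold. First, every $\sigma$ extends to a solution. Second, for some $C>0$, every solution $(\sigma,y)$ has $d(\sigma,y)$ within a factor $1+\varepsilon$ of $C\,W(\sigma)$. The formula may depend arbitrarily on $W$.

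**Theorem 5.** *For every $w\ge3$ there is $\gamma>0$ such that the following holds for all large $n$. Fix $M\le n^{1+\gamma}$ and a read-out $d$, and draw $\ln r_1,\dots,\ln r_n$ independently and uniformly from $[0,1]$. With probability at least $1-2^{-n}$, no CNF of width at most $w$ evaluates $W$ under $d$ with error $2^{-n}$.*

For the same weights and the same error, Theorem 1 gives a 3-CNF gadget of dimension $O(n)$. Simulating a weight by counting is thus polynomially cheaper than computing it.

## 6 Conclusion

Per-variable reductions from discrete integration to model counting pay for the precision $n$ times. We have shown that a 3-CNF gadget can pay for it once. When $b+L=\Omega(n)$, its dimension is optimal in the worst case up to a constant factor, and up to a factor $1+o(1)$ if clauses of logarithmic width are allowed.

One limitation is that the result is asymptotic. The constants from Lemma 2 are enormous, the number of clauses is polynomial but is not reduced, and we make no claim about the running time of counters on these gadgets.

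Another limitation concerns the measure. We count every fresh variable. If variables determined by the others are regarded as free, as in the sampling set of a projected counter, then computing and comparing already needs only $b+L+O(1)$ variables. Our lower bounds also do not cover reductions that inspect $F$.

Finally, Theorems 1 and 4 leave general 2-CNF undecided. We do not know whether dimension $O(n+b+L)$ is possible at width two.

## A Full Proofs

### A.1 Proof for Lemma 1

Let $\beta=k/D\in(0,1)$. By concavity, $1-2^{-\beta}\ge\beta/2$. Summing over all depth vectors, legal or not,
$$\sum_{|\ell|>D}2^{-|\ell|}\le2^{-(1-\beta)D}\sum_{\ell\in\mathbb N^k}2^{-\beta|\ell|}=2^{k-D}(1-2^{-\beta})^{-k}\le2^{-D}(4D/k)^k .$$
Put $h=\log(2+L/k)\ge1$. Then $D/k\le L/k+8h+1\le9\cdot2^h$. The logarithm of the right-hand side is therefore at most
$$-L-8kh+k(h+\log36)\le-L-1 .$$
So the discarded terms of the sum in (1) total at most $\varepsilon/2$. That sum is at least 1, because $\ell=0$ is always legal. Hence
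$$(1-\varepsilon/2)\,2^Dr(\sigma)\le N^*(\sigma)\le2^Dr(\sigma).$$
Finally, $1-\varepsilon/2\ge1/(1+\varepsilon)$ for $\varepsilon\le1$. ∎

### A.2 Proof for Lemma 2

Put $\Delta=R^{50}=8^{600}$, $\lambda=2^{1700}$ and $m=\Delta/(2R)=2^{1763}$.

*A graph of constant size.* Choose 64 independent random maps $[\Delta]\to[m]$, each uniform among the maps whose fibers all have size $2R$. Join each input to its images. One map sends $z$ given inputs into $z$ given outputs with probability at most $(z/m)^z$. The probability that some set of $z\le2\lambda$ inputs has fewer than $z$ neighbors is thus at most
$$\sum_{1\le z\le2\lambda}\Delta^zm^z(z/m)^{64z}\le\sum_{z\ge1}\big(2^{3600}\cdot2^{-62\cdot64}\big)^z<1 .$$
Fix a graph $G_0$ with no such set. Its input degrees are at most 64, and its output degrees are at most $128R=tR$.

*An expander.* The number $V=P/\Delta$ is a perfect square. The Margulis–Gabber–Galil graph on $V$ vertices is explicit and 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [11, Theorem 8.2]. Let $H$ be the bipartite double cover of its 600th power. This is a $\Delta$-regular multigraph with $V$ vertices on each side and $P$ edges. Since $(5\sqrt2)^{600}\le\lambda$, the expander mixing lemma shows that sets $A,A'$ on opposite sides span at most
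$$\Delta|A||A'|/V+\lambda\sqrt{|A||A'|}$$
edges.

*The construction.* The inputs are the edges of $H$. Each vertex of $H$ gets $m$ outputs of its own, joined to its $\Delta$ incident edges by a copy of $G_0$. There are $2Vm=P/R$ outputs, and the degree bounds hold.

Let $S$ be a set of at most $\alpha P=V/\Delta$ edges. Suppose that a nonempty $S'\subseteq S$ touches the vertex sets $A$ and $A'$. Both have size at most $V/\Delta$, so
$$|S'|\le(1+\lambda)\sqrt{|A||A'|}\le\lambda(|A|+|A'|).$$
Some touched vertex therefore meets at most $2\lambda$ edges of $S'$. By repeatedly removing such a vertex, we assign every edge of $S$ to an endpoint so that no vertex receives more than $2\lambda$ edges. The edges assigned to a vertex have at least as many neighbors among the outputs of that vertex. Summing over the vertices gives at least $|S|$ neighbors. ∎

### A.3 Proof for Lemma 3

Fix $\ell$ with $|\ell|\le D$. Define the *greedy placement* by visiting the slots in order. Call block $i$ *available* at $s$ if it reaches $s$, satisfies $1\le\ell_i\le c(s)$, and is not stored in an earlier slot. Slot $s$ stores $(i,\ell_i)$ for the least available $i$, and it stays empty if there is none.

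*The greedy placement stores every block of positive depth.* Let $U_j$ be the set of blocks with $1\le\ell_i\le c_j$ that are not stored in levels $0,\dots,j$. We show by induction that $|U_j|<h_j$. The slots of level 0 are private, so $U_0=\emptyset$.

Let $j\ge1$. A block stored in level $j$ either belongs to $U_{j-1}$ or has depth above $c_{j-1}\ge D/h_{j-1}$. There are fewer than $h_{j-1}$ blocks of each kind. Hence fewer than $2h_{j-1}=2Rh_j$ slots of level $j$ are occupied.

Suppose that $|U_j|\ge h_j$. Applying Lemma 2 level by level, each time to exactly $h_j$ nodes, shows that $U_j$ reaches at least $h_j$ nodes of level $j$. These carry at least $2Rh_j$ slots. A block of $U_j$ was available at each of these slots, so all of them are occupied. This is a contradiction.

Since $h_J=1$ and $c_J=D$, every block of positive depth is stored.

*The greedy placement is stable.* No block is stored twice. Suppose that $s$ stores $(i,l)$, and that $i$ reaches an earlier slot $s'$ with $l\le c(s')$. Then $i$ was available at $s'$ and was not chosen, so $s'$ stores a smaller block.

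*Uniqueness.* Consider a stable placement that defines $\ell$, and assume that it agrees with the greedy placement before slot $s$. Any block that it stores in $s$ is available at $s$. So if no block is available, both placements leave $s$ empty.

Otherwise, let $i$ be the least available block. The stable placement stores $i$ in $s$ or later. If it stores $i$ later, stability forces $s$ to store a block smaller than $i$. That block would be available, contradicting the choice of $i$. The two placements thus agree at $s$, and induction completes the proof. ∎

### A.4 Proof for Theorem 1

**Tables and lookups.** Let $z$ be a tuple of $h$ variables, and let $p\in\{2,3\}$. Split $z$ into $p$ parts of at most $\lceil h/p\rceil$ variables. For every part and every possible prefix of it, introduce a variable saying that the part begins with that prefix. Each such variable is a literal or the conjunction of an earlier one with a literal. We obtain $O(2^{h/p})$ variables, defined by a 3-CNF and determined by $z$.

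Every condition $z=v$ is now a conjunction of at most $p$ of these variables. Any family of constraints
$$z=v\ \Rightarrow\ \chi,$$
where $\chi$ is a possibly empty clause, can thus be written as clauses of width at most $p+|\chi|$. We call this a *$p$-table* on $z$.

Suppose that a literal or constant $u_v$ is given for every value $v$ of $z$. A new variable $y=u_z$ is defined by the constraints
$$(z,y)=(v,a)\ \Rightarrow\ u_v=a\qquad(a\in\{0,1\}).$$
This is a 2-table of width 3. We call it a *lookup* addressed by $z$. It costs $O(2^{h/2})$ variables.

**Encoding the constraints.** Consider a slot $s$ of level $j$. At most $(tR)^j$ blocks reach it, so its name register has $O((tR)^j)$ possible values. Its depth register has $O(c_j)=O(\mu R^j)$ possible values.

*(C1).* A 3-table on $(\nu_s,l_s)$ with empty clauses excludes all values that describe neither an empty slot nor an allowed pair $(i,l)$.

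If $w\ge4$, we add to this table the constraint "$s$ stores $(i,l)\Rightarrow X_i\ne\tau$" for every $\tau$ with $a_{i,l}(\tau)=0$. Its width is at most $3+(w-3)=w$.

If $w=3$, the blocks are single variables, and $a_{i,l}(0)=0$ for $l\ge1$. In this case the 3-table also excludes the pairs with $a_{i,l}(1)=0$, and a 2-table on $\nu_s$ imposes "$s$ stores block $i\Rightarrow x_i$".

In both cases the number of variables for the slot is
$$O\big(\mu^{1/3}(tR^2)^{j/3}+(tR)^{j/2}\big).$$

*(C2).* A block that reaches $s$ reaches at most $g_j=2R\sum_{j'\le j}t^{j'}=O(t^j)$ earlier slots. For each $q\le g_j$, lookups addressed by $\nu_s$ fetch the following data:

- a flag saying that $s$ stores a block and that this block reaches a $q$-th earlier slot $s'$;
- the content of the register $\nu_{s'}$;
- the name $\nu^*$ of this block at $s'$;
- the capacity $c(s')$.

Only the second item is variable; the others are constants determined by $\nu_s$. Missing bits are zero, and all bits are zero when the flag is false. Altogether there are $O(j+\log\mu)$ bits. A circuit of size $O(j+\log\mu)$ checks
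$$\text{flag}\ \Rightarrow\ \Big(\nu_{s'}\ne\nu^*\ \wedge\ \big(l_s\le c(s')\Rightarrow0<\nu_{s'}<\nu^*\big)\Big).$$
Names increase with the index of the block, so these checks express stability exactly. Their cost for the slot is
$$O\big(t^j(tR)^{j/2}(j+\log\mu)\big).$$

*(C3).* A balanced tree of adders sums $K$ numbers of $h$ bits with $O\big(\sum_{a\ge1}K2^{-a}(h+a)\big)=O(Kh)$ gates. Summing the depths of level $j$ thus takes $O(kR^{-j}(j+\log\mu))$ gates, and the result is $O(D)$. Adding the $J+1=O(\log2k)$ results and comparing with $D$ takes $O(\log(2k)\log D)$ further gates. The total is $O(k\log\mu)$.

*(C4).* Given (C3), the value $T$ is held in its lowest $\lceil\log(D+1)\rceil$ bits. A 2-table on these bits imposes "$T=v\Rightarrow\neg y_u$" for all $1\le u\le v\le D$, where $y_1,\dots,y_D$ is the pool. This takes $D+O(\sqrt D)$ variables and has width 3.

*(C5).* For every $\tau$, and every private variable $y$ of block $i$ beyond the first $e_i(\tau)$, we add the clause "$X_i=\tau\Rightarrow\neg y$". Its width is $|X_i|+1\le w$. There are $\sum_i\max_\tau e_i(\tau)\le b$ private variables.

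**Counting solutions.** Fix $\sigma$. By Lemma 3, the register contents that satisfy (C1)–(C3) correspond bijectively to the vectors $\ell$ that are legal for $\sigma$ and have $|\ell|\le D$. Here we use that depth 0 is always legal. The registers determine all variables of tables, lookups and circuits. The pool then has $2^{D-|\ell|}$ allowed assignments, and the private variables have $2^{e(\sigma)}$.

Hence $N(\sigma)=N^*(\sigma)$. By Lemma 1, the gadget has error $\varepsilon$ with $C=2^D/W(\mathbf0)$.

**Counting variables.** Level $j$ has $O(kR^{-j})$ slots. Since $t^3<R$, the registers and the constraints (C1) and (C2) use
$$O\Big(k\sum_{j\ge0}\Big[\mu^{1/3}(t/R)^{j/3}+(t^3/R)^{j/2}(j+\log\mu)\Big]\Big)=O(k\mu^{1/3})$$
variables. Therefore
$$M\le b+D+O\big(k\mu^{1/3}+\sqrt D\big).$$
We have $\mu=O(1+L/k)$. Each of $D-L$, $k\mu^{1/3}$ and $\sqrt D$ is thus $O\big(k\sqrt{1+L/k}\big)=O(k+\sqrt{kL})$, which proves the bound.

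Finally, $(tR)^J$ is polynomial in $k$, each block has at most $2^w$ assignments, and only the digits $a_{i,l}(\tau)$ with $l\le D$ are used. The construction therefore runs in the stated time. ∎

### A.5 Proof for Theorem 2

Let $u=N(\mathbf0)$, a positive integer. For every $\sigma$, the ratio $N(\sigma)/u$ is within a factor $(1+\varepsilon)^2\le1+3\varepsilon\le4$ of $r(\sigma)$. Taking all variables true gives $2^M\ge2^bu/4$, that is,
$$M\ge b+\log u-2 .$$
This proves the first claim.

Let $u_i$ be the value of $N$ on the assignment in which only $x_i$ is true. If $r_i=1+4\varepsilon$, then
$$1<u_i/u\le(1+4\varepsilon)(1+3\varepsilon)\le1+19\varepsilon .$$
Since $u_i$ and $u$ are integers, $u\ge1/(19\varepsilon)$. The second claim follows from $\log76<7$.

For the third claim, each $r_i\in[1,2]$ lies within $6\varepsilon$ of the fraction $u_i/u$. For a fixed $u$, the probability that all $r_i$ lie within $6\varepsilon$ of multiples of $1/u$ is at most $(12\varepsilon u)^n$. Put $U=\varepsilon^{-n/(n+1)}/24$. The probability that this happens for some $u\le U$ is at most $U(12\varepsilon U)^n\le2^{-n}$. Outside this event every gadget has $u>U$, and the claim follows from $\log96<7$. ∎

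### A.6 Proof for Theorem 3

Let $m_i=|Y_i|$. Let $u_i,v_i\in[1,2^{m_i}]$ be the numbers of solutions of $\Omega_i$ with $x_i$ true and false, respectively. Comparing the assignments that maximize and minimize $N(\sigma)/W^*(\sigma)$ gives
$$\sum_i\Big|\ln\frac{u_i}{\sqrt2\,v_i}\Big|\le2\ln(1+\varepsilon).$$
The numbers $u_i^2$ and $2v_i^2$ are distinct positive integers, both at most $2\cdot4^{m_i}$. Their natural logarithms therefore differ by at least $4^{-m_i}/2$. So the $i$-th term is at least $4^{-m_i}/4$, and by convexity the sum is at least $\frac n4\,4^{-M/n}$. The last statement follows from $\ln(1+\varepsilon)\le\varepsilon$. ∎

### A.7 Proof for Theorem 4

The solutions of the gadget are closed under coordinatewise AND and OR. This remains true after fixing the value of a variable. We use the FKG inequality [9]: under the uniform distribution on a nonempty subset of the cube with this closure property, any two increasing functions have nonnegative covariance.

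Choose a solution uniformly at random. Every event that depends only on $X$ has probability within a factor $1+3\varepsilon$ of its weight, and hence within an additive $3\varepsilon$. The variables are independent under $W$, so
$$\mathrm{Cov}(x_i,x_j)\le9\varepsilon\qquad(i\ne j).$$

*Splitting the fresh variables.* Let $y\in Y$ be nonconstant. By FKG, $x_i$ and $x_j$ have nonnegative covariance given either value of $y$. The law of total covariance then gives
$$\mathrm{Cov}(x_i,x_j)\ge\frac{\mathrm{Cov}(x_i,y)\,\mathrm{Cov}(x_j,y)}{\mathrm{Var}(y)}\ge4\,\mathrm{Cov}(x_i,y)\,\mathrm{Cov}(x_j,y).$$
It follows that the sets
$$Y_i=\{y\in Y:\mathrm{Cov}(x_i,y)>\tfrac32\sqrt\varepsilon\}$$
are pairwise disjoint. Put $m_i=|Y_i|$, so that $\sum_im_i\le M$.

*Fixing the other variables.* Fix $i$, and let $Z$ consist of all variables other than $x_i$ and those in $Y_i$. Let $f=\mathbb E[x_i\mid Z]$, and let $g$ be the indicator of $f>\mathbb Ex_i$. Since $g$ is a 0/1-valued function of $Z$, the function $\sum_{z\in Z}z-g$ is increasing. We apply FKG to this function and $x_i$, as in Newman's covariance argument [17]:
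$$\tfrac12\,\mathbb E\,|f-\mathbb Ex_i|=\mathrm{Cov}(x_i,g)\le\sum_{z\in Z}\mathrm{Cov}(x_i,z)\le\tfrac32M\sqrt\varepsilon+9(n-1)\varepsilon .$$
For some assignment to $Z$ of positive probability, we therefore have
$$|f-W(x_i)|\le3M\sqrt\varepsilon+18(n-1)\varepsilon+3\varepsilon\le18(M+n)\sqrt\varepsilon .$$
Under that assignment, $f=u_i/(u_i+v_i)$, where $u_i$ and $v_i$ count the satisfying assignments to $Y_i$ with $x_i$ true and false. Both are at most $2^{m_i}$. This proves the first statement.

*The weights $W^*$.* Here $W^*(x_i)=2-\sqrt2$. Choose $i$ with $m_i\le M/n$. Put $q=u_i+v_i\le2^{m_i+1}$ and $p=2q-u_i\in[q,2q]$. Then
$$\Big|2-\sqrt2-\frac{u_i}q\Big|=\frac{|p^2-2q^2|}{q^2(p/q+\sqrt2)}\ge\frac1{4q^2}\ge\frac{4^{-M/n}}{16}.$$
Thus $4^{-M/n}\le288(M+n)\sqrt\varepsilon$. If $M\ge nL$, the claimed bound is immediate. Otherwise $M+n\le n(L+1)$, and it follows by taking logarithms. ∎

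### A.8 Proof for Theorem 5

The argument adapts the method of Impagliazzo, Paturi and Zane [12] for depth-three circuits. We use their sparsification lemma in the quantitative form of [18]. For every $\eta\in(0,1]$, a CNF of width at most $w$ on $V$ variables is equivalent to a disjunction of at most $2^{\eta V}$ CNFs of width at most $w$, each with at most $(w/\eta)^{O(w)}V$ clauses.

Take $V=n+M\le2n^{1+\gamma}$ and $\eta=n/(2V)\ge n^{-\gamma}/4$. Let $\mathcal G$ be the family of all CNFs on these variables that obey the resulting bounds on width and size. Then
$$\log|\mathcal G|=O_w\big(n^{1+O(\gamma w)}\log n\big).$$
For small enough $\gamma$ and large $n$, this is at most $n^{3/2}$.

Suppose that $\Psi$ evaluates $W$ with error $\varepsilon=2^{-n}$. It is a disjunction of at most $2^{n/2}$ members of $\mathcal G$. One of them, say $G$, has solutions extending at least $2^{n/2}$ assignments to $X$, and all its solutions satisfy $\Psi$. We bound, for each fixed $G$, the probability that it plays this role.

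An affine subspace of dimension $h$ contains at most $2^h$ points of the cube. So for $h=\lceil n/2\rceil$ we can fix solutions $(\sigma^0,y^0),\dots,(\sigma^h,y^h)$ of $G$, depending only on $G$, with $\sigma^0,\dots,\sigma^h$ affinely independent. We may assume that $d$ is positive on them, since otherwise the probability is zero.

Write $\theta_i=\ln r_i$. If $G$ plays the role above, then
$$\Big|\theta\cdot(\sigma^a-\sigma^0)-\ln\frac{d(\sigma^a,y^a)}{d(\sigma^0,y^0)}\Big|\le2\varepsilon\qquad(a=1,\dots,h).$$
The integer matrix with rows $\sigma^a-\sigma^0$ has an $h\times h$ minor of absolute value at least 1. Condition on the coordinates of $\theta$ outside this minor. The inequalities confine the remaining coordinates to a set of volume at most $(4\varepsilon)^h\le2^{-n(n-2)/2}$.

A union bound over $\mathcal G$ bounds the probability that an evaluating formula exists by
$$2^{\,n^{3/2}-n(n-2)/2},$$
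which is at most $2^{-n}$ for large $n$. ∎
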